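# When Interval Analysis of Neural Network Feedback Loops Scales: Linear-Size Embeddings and a Growth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval embedding system bounds the reachable set of a neural network feedback loop by one trajectory, but its error can diverge even when the loop is stable. We study how many affine redundant variables are needed to prevent this. Consider a globally Lipschitz loop with $n$ states, on an interaction graph of bounded degree, that contracts in some norm equivalent to the $\ell_\infty$-norm. Assume that a local, first-order accurate inclusion function is available, and that all constants are independent of $n$. For every $\varepsilon>0$ we construct an embedding system with $O(n)$ states whose bounds exceed those of the smallest convex reachable tube by at most $\varepsilon$ times the size of the uncertainty, at all times. For loops that contract in the Euclidean norm, we prove a dichotomy on every class of bounded-degree graphs closed under taking balls. If the class has subexponential growth, $O(n)$ states again suffice. Otherwise, there are bilinear loops with contraction rate $c$ for which every bounded polytopic tube, even with time-varying normals, needs $\exp(\Omega(n^{1-O(c)}))$ facets. On $d$-dimensional grids, the worst-case size per node is $\exp(c^{-d})$, up to constant and logarithmic factors in the exponent.

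## I. Introduction

*Problem Description and Motivations.* Jafarpour, Harapanahalli, and Coogan [1] combine interval bounds on a plant and on a neural network controller into an embedding system. One trajectory of this system encloses all closed-loop trajectories, and the method is fast enough for a platoon with 200 states. Its weakness is accuracy. They note that even the minimal inclusion function can leave an error proportional to the uncertainty. They also report benchmarks on which errors accumulated over long horizons prevent verification, and on another they add the redundant variables $x_1\pm x_2$ to control the error.

Whether scalability and accuracy can be had together is not evident. Sufficiently many redundant variables approximate any convex set, but the number required is in general exponential in the dimension. We ask whether a fixed number of variables per state can remove the accumulation of error for all time.

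*Literature Review.* Refinement by redundant variables is due to Shen and Scott [2] and is closely related to the polyhedral bounds of Harwood and Barton [3]. It is applied to neural controllers in [4]. Gould, Harapanahalli, and Coogan [5] automate the refinement and show that added variables do not worsen it. They leave the automatic choice of the variables as future work. Polytopes with moving normals are studied in [6].

Several results give stable enclosures. Polyhedral Lyapunov functions exist for all exponentially stable linear differential inclusions [7], although their complexity is unbounded even in fixed dimension [8]. They yield stable lifted embeddings for linear systems [9]. Stable set-valued integrators near equilibria are given in [10], and enclosures by norm balls in [11]. Convex enclosures in general are described by a differential inequality for support functions [12]. These results do not give a prescribed accuracy with a size linear in the dimension.

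Sparsity is exploited through projections in [13] and through decomposition in [14], [15]. Spatial decay of sensitivity gives separable approximations of value functions in [16]. We know of no earlier embedding that approaches the best convex enclosure uniformly in both time and dimension, nor of a characterization of the graphs on which linear size is possible.

*Contributions.* First, we define an embedding system whose redundant variables are all grid combinations of the states in a ball of the interaction graph. Under the sparsity, inclusion, and contraction assumptions of Section III, it has $O(n)$ states and stays within $\varepsilon$ times the uncertainty of the smallest convex tube for all time (Theorem 1). The contracting norm need not be known, the controller may be nonsmooth, and black-box interval bounds on it suffice. If the loop is affine in the state, the same accuracy holds relative to the true reachable set. For smooth loops with additive disturbances and small uncertainty, it holds up to a second-order term (Corollary 1).

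Second, we show that under Euclidean contraction the volume growth of the graph decides whether linear size is possible (Theorem 2). The hard instances have multiplicative disturbances, and the lower bounds apply to all bounded polytopic tubes. The constant in our $O(n)$ bound is very large, but on grids its dependence on the contraction rate is optimal up to logarithmic factors in the exponent. On expanders, $\exp(\Omega(n))$ facets are needed at small rates (Theorem 3).

The upper bound adapts the comparison argument for monotone Hamilton–Jacobi schemes [17] and uses a propagation estimate of Lieb–Robinson type [18]. The passage from $\ell_2$ to $\ell_\infty$ uses exponential weights as in [19], [20]. The lower bound iterates Gluskin's Gaussian estimate for polytopes [21] along the dynamics.

## II. Mathematical Preliminaries and Notation

We write $\|\cdot\|$ for the $\ell_\infty$-norm and its induced matrix norm, and $e_u$ for the standard basis vectors. The operations $\wedge$ and $\vee$ are the entrywise minimum and maximum, $[h]^+=h\vee0$, and $[h]^-=h\wedge0$. The space $\mathbb R^S$ consists of the vectors supported in $S$, and $x_S$ is the projection of $x$ onto it. The smallest closed interval containing a bounded set $X$ is $\operatorname{hull}X$.

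Throughout, $G$ is a connected graph on $\{1,\dots,n\}$, $n\ge2$, with degrees at most $\Delta$. The set of nodes within distance $R$ of a node or set $A$ is $\mathcal N_R(A)$, and
$$\gamma(R)=\max_v|\mathcal N_R(v)|\le(\Delta+1)^R .$$

We use the following *maximum rule*. Let $E=\max_j\varphi_j$ for finitely many functions such that each $\varphi_j(t)-Ct$ is nonincreasing, for some constant $C$. Then $E(t)-Ct$ is nonincreasing, so Lebesgue's theorem gives $E(t_1)-E(t_0)\le\int_{t_0}^{t_1}\dot E$. For almost every $t$, $\dot E=\dot\varphi_j$ for every maximizing $j$, because $E-\varphi_j$ has a minimum at $t$.

We also use Šidák's inequality [22]: for a standard Gaussian vector $\zeta$ and any vectors $h_1,\dots,h_m$,
$$\Pr\big(|h_j\cdot\zeta|\le1\text{ for all }j\big)\ge\prod_j\Pr\big(|h_j\cdot\zeta|\le1\big).$$

## III. Problem Statement

A plant $f^{\rm o}$ and a neural network controller $N$ form the closed loop
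$$\dot x=f^{\rm o}(x,N(x),w)=:f(x,w).\tag{1}$$
The initial state lies in a compact interval $\mathcal X_0\subset\mathbb R^n$. Disturbances are piecewise continuous with values in a compact set $\mathcal W$. The reachable set at time $t$ is $\mathcal R(t)$.

**Definition 1 (Tubes).** A family of sets $P(t)$, $t\ge0$, is a *tube* if $\mathcal X_0\subseteq P(0)$ and every trajectory starting in $P(s)$ at time $s$ lies in $P(t)$ for all $t\ge s$. It is *convex* if every $P(t)$ is convex, and *bounded* if $\bigcup_tP(t)$ is bounded.

The intersection of all convex tubes is a convex tube, which we denote by $\mathcal C(t)$. It contains $\mathcal R(t)$. No method that propagates a tube of intervals, polytopes, zonotopes, or ellipsoids can improve on $\mathcal C$, whatever its cost.

**Assumption 1 (Sparsity).** The map $f$ is continuous, and for all $i,x,z,w$,
$$|f_i(x,w)-f_i(z,w)|\le L\max_{j\in\mathcal N_1(i)}|x_j-z_j| .$$

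Thus $G$ records the interactions through both the plant and the controller. An agent with several states occupies several nodes.

**Assumption 2 (Inclusion function).** There are continuous maps $\underline{\mathsf F},\overline{\mathsf F}$ such that $\underline{\mathsf F}(x,\widehat x,w)\le f(z,w)\le\overline{\mathsf F}(x,\widehat x,w)$ for all $z\in[x,\widehat x]$. Their $i$th components depend on $x,\widehat x$ only through the coordinates in $\mathcal N_1(i)$. For some $\Lambda\ge L$,
$$\overline{\mathsf F}_i(x,\widehat x,w)-\underline{\mathsf F}_i(x,\widehat x,w)\le\Lambda\max_{j\in\mathcal N_1(i)}(\widehat x_j-x_j).$$

The Lipschitz bound around the midpoint satisfies this with $\Lambda=L$. The interconnection-based construction of [1], with interval bound propagation for $N$, satisfies it whenever the open-loop inclusion function has the analogous properties.

Fix a nominal trajectory $x^\circ$ with $x^\circ(0)\in\mathcal X_0$ and a constant disturbance $w^\circ\in\mathcal W$.

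**Assumption 3 (Contraction in some norm).** There are $K\ge1$, $c\in(0,L]$, $\rho_*\in(0,\infty]$, and norms $\|\cdot\|_{(t)}$ with $\|\xi\|\le\|\xi\|_{(t)}\le K\|\xi\|$, such that
$$\|x(t)-z(t)\|_{(t)}\le e^{-c(t-s)}\|x(s)-z(s)\|_{(s)}\tag{2}$$
whenever $x$ and $z$ are trajectories with the same disturbance that stay within $\ell_\infty$-distance $\rho_*$ of $x^\circ$ on $[s,t]$.

When $K$ and $c$ are independent of $n$, this is a form of string stability. We measure the uncertainty by
$$\sigma(t)=\rho e^{-ct/2}+\frac{\omega}{c},\tag{3}$$
where
$$\rho=\max_{x\in\mathcal X_0}\|x-x^\circ(0)\|,\qquad\omega=\sup_{t,w}\|f(x^\circ(t),w)-f(x^\circ(t),w^\circ)\| .$$
We always assume $0<\sigma(0)<\infty$.

**Uniform Reachability Problem.** Given $\varepsilon>0$, find an embedding system with $O(n)$ states whose interval bounds lie within $\varepsilon\sigma(t)$ of $\operatorname{hull}\mathcal C(t)$ for every $t\ge0$.

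## IV. Embedding Systems with Local Redundant Variables

### A. Construction

Fix integers $R,k\ge1$. For each node $v$, define
$$\mathcal H_v=\big\{h\in\tfrac1k\mathbb Z^n\ \big|\ \operatorname{supp}h\subseteq\mathcal N_R(v),\ \|h\|\le k\big\}.$$
The embedding system has one state $b_{v,h}$ for each $v$ and $h\in\mathcal H_v$, which serves as an upper bound on $h\cdot x$. There are at most $n(2k^2+1)^{\gamma(R)}$ states. The interval output is
$$\overline x_u=b_{u,e_u},\qquad\underline x_u=-b_{u,-e_u}.$$

On the face $h\cdot x=b_{v,h}$, the neighboring constraints bound each coordinate $x_u$ from above and below by
$$\begin{aligned}r_u&=\min\{\overline x_u,\ k(b_{v,h+e_u/k}-b_{v,h})\},\\ \ell_u&=\max\{\underline x_u,\ k(b_{v,h}-b_{v,h-e_u/k})\}.\end{aligned}\tag{4}$$
A second entry is omitted if its index is not in $\mathcal H_v$. The *gap*
$$g=\max_{u\in\mathcal N_R(v)}[\ell_u-r_u]^+$$
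is positive only if the face is empty. The quantities $\ell,r,g$ depend on $(v,h)$.

**Definition 2 (Local embedding system).** The $(R,k)$-embedding system is
$$\dot b_{v,h}=\max_{w\in\mathcal W}\Big\{[h]^+\!\cdot\overline{\mathsf F}(\ell\wedge r,\ell\vee r,w)+[h]^-\!\cdot\underline{\mathsf F}(\ell\wedge r,\ell\vee r,w)\Big\}-13\Lambda\|h\|_1\,g,\tag{5}$$
with $b_{v,h}(0)=\max_{x\in\mathcal X_0}h\cdot x$.

The first term is the face evaluation of [1], with a refinement of the type in [2]. The second term tightens constraints that have become slack. The right-hand side is continuous, so solutions exist locally, and our results hold for every solution. Note that $b_{v,0}\equiv0$.

**Remark 1 (Cost).** Each equation reads $O(\gamma(R+1))$ states. If $\mathcal W$ is an interval and each component of the inclusion function involves a bounded number of coordinates of $w$, then each maximization in (5) has dimension independent of $n$.

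### B. Soundness and a Face Estimate

**Proposition 1 (Soundness).** *Under Assumptions 1 and 2, the polytopes*
$$P(t)=\{x\mid h\cdot x\le b_{v,h}(t)\text{ for all }v\text{ and }h\in\mathcal H_v\}$$
*form a convex tube for as long as the solution exists. In particular, $\mathcal C(t)\subseteq[\underline x(t),\overline x(t)]$.*

*Proof.* Let $x$ be a trajectory with $x(s)\in P(s)$, and set $E=\max_{v,h}(h\cdot x-b_{v,h})$. Then $E\ge0$ and $E(s)=0$. Let $(v,h)$ be a maximizer. Comparing it with $(v,h\pm e_u/k)$ and $(u,\pm e_u)$ gives $\ell_u-E\le x_u\le r_u+E$ for every $u$. Hence $x$ is within distance $E$ of $[\ell\wedge r,\ell\vee r]$, and $g\le2E$. By the maximum rule, $\dot E\le(L+26\Lambda)\|h\|_1E$ almost everywhere. Grönwall's inequality gives $E\equiv0$. ∎

**Lemma 1 (Face estimate).** *Let Assumptions 1 and 2 hold. Along a solution of (5), suppose that $\ell\ge y-\theta$ and $r\le y+\theta$ for some $y\in\mathbb R^n$ and $\theta\in\mathbb R^n_{\ge0}$. Then*
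$$\dot b_{v,h}\le\max_wh\cdot f(y,w)+3\Lambda\sum_i|h_i|\max_{j\in\mathcal N_1(i)}\theta_j-10\Lambda\|h\|_1g.\tag{6}$$

*Proof.* We have $\ell_u\le r_u+g$ for all $u$. Outside $\mathcal N_R(v)$ this follows from $\underline x\le\overline x$, which holds by Proposition 1. Hence both $\ell_u$ and $r_u$ are within $\theta_u+g$ of $y_u$. By Assumptions 1 and 2, the values $\underline{\mathsf F}_i$ and $\overline{\mathsf F}_i$ in (5) are within
$$(L+2\Lambda)\Big(g+\max_{j\in\mathcal N_1(i)}\theta_j\Big)$$
of $f_i(y,w)$. Substituting into (5) and using $L\le\Lambda$ proves the claim. ∎

## V. Uniform Accuracy of the Embedding System

### A. Comparison with the Smallest Convex Tube

For $\varepsilon\in(0,1)$, set
$$T=\frac2c\log\frac{8K^2}{\varepsilon},\qquad\nu=\frac{\varepsilon^2}{1300K^3\Lambda T}.\tag{7}$$
Note that $\Lambda T\ge1$ and $\nu\le1/1300$.

**Theorem 1 (Uniform accuracy with linear size).** *Let Assumptions 1–3 hold with $10K^2\sigma(0)\le\rho_*$, and let*
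$$R\ge3LT+\log(1/\nu),\qquad k\ge K\gamma(R)/\nu^2.\tag{8}$$
*Then every maximal solution of (5) exists for all $t\ge0$ and satisfies*
$$\operatorname{hull}\mathcal C(t)\subseteq[\underline x(t),\overline x(t)]\subseteq\operatorname{hull}\mathcal C(t)+\varepsilon\sigma(t)[-1,1]^n.\tag{9}$$
*In particular, (9) is achieved with at most $Cn$ states, where $C$ depends only on $\Delta,L,\Lambda,K,c,\varepsilon$.*

The condition on $\sigma(0)$ is vacuous for globally contracting loops. The proof builds a convex function $U$ that measures the distance to $\mathcal C$ as seen from one node. A regularized conjugate of $U$ then bounds the states $b_{v,h}$. Wherever this bound is closest to failing, the face is either very small or has a large gap.

*Proof.* **Step 1: Nominal coordinates.** Subtract $x^\circ(t)$ from states and state bounds, $h\cdot x^\circ(t)$ from $b_{v,h}$, and $\dot x^\circ(t)$ from $f$, keeping the same symbols. Formulas (4) and (6) are unchanged. Now $0\in\mathcal C(t)$, the map $f$ depends on time, and
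$$\|f(x,w)\|\le L\|x\|+\omega,\qquad\|f(x,w^\circ)\|\le L\|x\| .$$

A trajectory that stays within distance $\rho_*$ of $0$ on $[s,t]$ satisfies
$$\|x(t)\|_{(t)}\le e^{-c(t-s)}\|x(s)\|_{(s)}+\frac{K\omega}{c}\big(1-e^{-c(t-s)}\big).$$
To see this, divide $[s,t]$ into steps of length $\tau$. On each step, apply (2) to $x$ and the trajectory that starts at $0$ with the same disturbance, whose norm is at most $\omega\tau e^{L\tau}$. Then let $\tau\to0$. Since $K\sigma(0)<\rho_*$, the balls $\{\|x\|_{(t)}\le K(\rho e^{-ct}+\omega/c)\}$ form a convex tube. Therefore $\|z\|\le K\sigma(t)$ for all $z\in\mathcal C(t)$.

Set $B(t)=2K\sigma(t)$, so that $\omega\le LB(t)$ and $-cB/2\le\dot B\le0$. In Steps 2–6 we assume that the solution exists on $[0,t_1]$ and that
$$[\underline x(t),\overline x(t)]\subseteq[-B(t),B(t)]^n\quad\text{for all }t\le t_1,\tag{10}$$
and we prove (9) at time $t_1$. Fix $v$, and write $b_h=b_{v,h}$ and $S=\mathcal N_R(v)$.

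**Step 2: A coarse bound.** For any $B\ge B(t)$, Lemma 1 with $y=0$ and $\theta_u=B$ gives $\dot b_h\le\Lambda\|h\|_1(4B-10g)$. Thus
$$g\ge B\quad\Longrightarrow\quad\dot b_h\le-6\Lambda B\|h\|_1.\tag{11}$$
Consider $\max_h(b_h-2B(t)\|h\|_1)$, which is zero at $t=0$. If a maximizer has $h_u>0$, comparison with $h-e_u/k$ gives $\ell_u\ge2B(t)$. Since $r_u\le B(t)$, we get $g\ge B(t)$. The case $h_u<0$ is symmetric. By (11), the derivative of a maximizing term is at most $(c-6\Lambda)B(t)\|h\|_1\le0$. This also holds for $h=0$. Hence
$$b_h(t)\le2B(t)\|h\|_1\quad\text{for all }t\le t_1.\tag{12}$$

**Step 3: A localized distance to the tube.** Let $t_0=\max\{0,t_1-T\}$ and $B=B(t_0)$. For $t\in[t_0,t_1]$, define
$$q_t(\xi)=e^{3L(t_1-t)}\max_ue^{-\operatorname{dist}(u,v)}|\xi_u|,$$
$$U(t,y)=\inf\Big\{q_t(y-z-\xi)+e^{-c(t_1-t)}\|\xi\|_{(t)}\ \Big|\ z\in\mathcal C(t),\ \|\xi\|_{(t)}\le4KB\Big\}.$$
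The function $U(t,\cdot)$ is convex and nonnegative, and it vanishes on $\mathcal C(t)$. It has four further properties.

(a) *$U$ is nonincreasing along trajectories.* Follow the trajectories from $y$, $z+\xi$, and $z$ under one disturbance. The weights in $q_t$ differ by a factor less than $3$ between neighbors. By Assumption 1, $q_t$ is therefore nonincreasing along the difference of any two of these trajectories. The trajectory from $z$ stays in $\mathcal C$. As long as (2) applies, the second term is nonincreasing and the constraint on $\xi$ is preserved. These facts give $\|z+\xi\|\le9K^2\sigma(0)<\rho_*$, so (2) applies throughout.

(b) *If $\|y\|\le4B$, then $U(t,y)\le Ke^{-c(t_1-t)}\|y\|$.* Take $z=0$ and $\xi=y$.

(c) *If $y$ and $y'$ agree on $\mathcal N_{R-1}(v)$, then $|U(t,y)-U(t,y')|\le\nu\|y-y'\|$.* Indeed, the difference is at most $q_t(y-y')\le e^{3LT-R}\|y-y'\|$.

(d) *$U(t_1,y)\ge\inf_{z\in\mathcal C(t_1)}|y_v-z_v|$.* Both $q_{t_1}$ and $\|\cdot\|_{(t_1)}$ dominate the modulus of the $v$th coordinate.

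**Step 4: The comparison function.** Let $\eta=\nu/(\gamma(R)B)$ and $Y=\{y\in\mathbb R^S\mid\|y\|\le3B\}$. For $h\in\mathcal H_v$, define
$$\beta_h(t)=\max_{y\in Y}\Big\{h\cdot y-U(t,y)-\frac\eta2\|y\|_2^2\Big\}.\tag{13}$$
Note that $\eta\|y\|_1\le3\nu$ on $Y$.

Let $y$ be the maximizer at time $t$. Let $y^\tau$ be the state reached from it at time $t+\tau$ under a constant disturbance $w$. Then $\|y^\tau-y\|\le4LB\tau+o(\tau)$. When $(t,y)$ is replaced by $(t+\tau,y^\tau_S)$, properties (a) and (c) show that $U$ increases by at most $4\nu LB\tau+o(\tau)$. The quadratic term increases by at most $12\nu LB\tau+o(\tau)$.

First take $w=w^\circ$, so that $\|y^\tau-y\|\le3B(e^{L\tau}-1)$. The point $e^{-L\tau}y_S^\tau$ lies in $Y$ and is within $6B(e^{L\tau}-1)$ of $y$. Scaling toward $0$ increases neither $U$ nor the quadratic term. Using this point in (13) gives
$$\beta_h(t+\tau)\ge\beta_h(t)-(6LB\|h\|_1+16\nu LB)\tau-O(\tau^2),$$
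uniformly in $t$. Hence $\beta_h(t)+Ct$ is nondecreasing for some $C$, and almost everywhere
$$\dot\beta_h\ge-6LB\|h\|_1-16\nu LB.\tag{14}$$
If $\|y\|<3B$, then $y_S^\tau\in Y$ for every $w$ and all small $\tau$. At points of differentiability we then also have
$$\dot\beta_h\ge\max_wh\cdot f(y,w)-16\nu LB.\tag{15}$$

**Step 5: The comparison.** Let $E=\max_{h\in\mathcal H_v}(b_h-\beta_h)$. We claim that $\dot E\le36\nu\Lambda B$ almost everywhere on $[t_0,t_1]$.

Let $h$ be a maximizer, and let $y$ attain (13) for this $h$. The objective in (13) is $\eta$-strongly concave, so
$$\beta_{h+p}\le\beta_h+p\cdot y+\frac{\|p\|_2^2}{2\eta}.$$
Also $b_{h+p}-b_h\le\beta_{h+p}-\beta_h$ by the choice of $h$. Put $\theta_0=1/(2\eta k)\le\nu B/(2K)$. Whenever the indices belong to $\mathcal H_v$, we obtain
$$k(b_{h+e_u/k}-b_h)\le y_u+\theta_0,\qquad k(b_h-b_{h-e_u/k})\ge y_u-\theta_0.\tag{16}$$

*Case $\|y\|=3B$.* Suppose $y_u=3B$, the other sign being symmetric. If $h_u=-k$, replacing $y_u$ by $0$ would raise $h\cdot y$ by $3Bk$. It would lower the quadratic term and, by (b), raise $U$ by at most $3BK$. This contradicts optimality, since $k>K$. Hence $h-e_u/k\in\mathcal H_v$, and (16) gives $\ell_u\ge2B$. Thus $g\ge B$, and (11) and (14) yield $\dot E\le16\nu LB$.

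*Case $\|y\|<3B$.* Here $a=h-\eta y$ is a subgradient at $y$ of the restriction of $U(t,\cdot)$ to $\mathbb R^S$. Testing it at $y+B\operatorname{sgn}(a)$ and using (b) gives $\|a\|_1\le4K$. Let $S'=S\setminus\mathcal N_{R-1}(v)$. Testing at $y+\operatorname{sgn}(a_{S'})$ and using (c) gives $\|a_{S'}\|_1\le\nu$. Therefore
$$\|h\|_1\le5K,\qquad\|h_{S'}\|_1\le4\nu .$$
Since $k\ge6K$, both inequalities in (16) hold for every $u\in S$. Apply Lemma 1 with $\theta_u=\theta_0$ on $S$ and $\theta_u=B$ elsewhere. The only nodes of $S$ with neighbors outside $S$ are in $S'$, so
$$\dot b_h\le\max_wh\cdot f(y,w)+3\Lambda(5K\theta_0+4\nu B)\le\max_wh\cdot f(y,w)+20\nu\Lambda B .$$
Together with (15), this proves the claim.

**Step 6: The endpoints.** Suppose $t_0=0$. The interval $\mathcal X_0$ contains $0$, so $h\cdot y$ attains its maximum over $\mathcal X_0$ at a point of $\mathbb R^S$. This point has norm at most $B$, and $U(0,\cdot)$ vanishes there. Hence $E(0)\le2\nu B$.

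If $t_0>0$, then $t_1-t_0=T$. Take $y=2B\operatorname{sgn}(h)$ in (13) and use (b) and (12). In both cases,
$$E(t_0)\le2KBe^{-cT}+2\nu B .$$
Since $B\le2Ke^{cT/2}\sigma(t_1)$ and $e^{cT/2}=8K^2/\varepsilon$, Step 5 gives
$$E(t_1)\le B\big(2Ke^{-cT}+38\nu\Lambda T\big)\le\Big(\frac12+\frac{608}{1300}\Big)\varepsilon\sigma(t_1)\le\varepsilon\sigma(t_1).$$
By (d), $\beta_{\pm e_v}(t_1)\le\sup_{z\in\mathcal C(t_1)}(\pm z_v)$. As $v$ was arbitrary, the second inclusion in (9) holds at $t_1$. The first is Proposition 1.

**Step 7: Continuation.** Condition (10) holds for $t_1=0$. Whenever it holds, (9) bounds the interval at $t_1$ by $(K+\varepsilon)\sigma(t_1)<B(t_1)$. By continuity, (10) holds on the whole interval of existence. Proposition 1 and (12) give $0\le b_{v,h}\le2B(0)\|h\|_1$ there, so the solution exists for all time. ∎

**Remark 2.**

1. *(Universality):* The variables depend only on $G$, $R$, and $k$. The norms and the nominal trajectory appear only in the proof. Since (5) is sound for all $R$ and $k$, these can be increased without knowing $K$ or $c$.
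2. *(Quality of the verifier):* The looseness $\Lambda$ enters $R$ only logarithmically. With redundant variables, black-box interval bounds therefore recover, up to $\varepsilon\sigma(t)$, every coordinate bound that a convex tube obtains from the interaction of plant and controller.

### B. Comparison with the Reachable Set

In general $\operatorname{hull}\mathcal C(t)$ can be larger than $\operatorname{hull}\mathcal R(t)$. In two cases the difference vanishes or is of second order.

**Corollary 1 (Distance to the reachable set).** *Let Assumptions 1 and 2 hold.*

1. *If $f(\cdot,w)$ is affine for every $w$, then under the hypotheses of Theorem 1, (9) holds with $\mathcal R$ in place of $\mathcal C$.*
2. *Let $f(x,w)=f_0(x)+w$, with $\mathcal W$ convex and $\|Df_0(x)-Df_0(z)\|\le L_2\|x-z\|$. Suppose that the transition matrix of $A(t)=Df_0(x^\circ(t))$ satisfies $\|\Phi(t,s)\|\le Ke^{-2c(t-s)}$ for $t\ge s$, where $0<c\le L$. Then Assumption 3 holds with $\rho_*=c/(KL_2)$. If also $10K^2\sigma(0)\le\rho_*$ and (8) holds, then for all $t\ge0$,*
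$$[\underline x(t),\overline x(t)]\subseteq\operatorname{hull}\mathcal R(t)+\Big(\varepsilon\sigma(t)+\frac{2K^3L_2}{c}\sigma(0)^2\Big)[-1,1]^n .$$

*Proof.* For part 1, the flow maps are affine, so $\operatorname{conv}\mathcal R(t)$ is a tube and equals $\mathcal C(t)$.

For part 2, use nominal coordinates and define
$$\|\xi\|_{(t)}=\sup_{\tau\ge t}e^{2c(\tau-t)}\|\Phi(\tau,t)\xi\| .$$
If $\dot\xi=A\xi+p$, variation of constants gives $\|\xi(t)\|_{(t)}\le\psi(t)$, where
$$\dot\psi=-2c\psi+K\|p\|,\qquad\psi(s)=\|\xi(s)\|_{(s)}.\tag{17}$$
For the difference of two trajectories within distance $\rho_*$ of $x^\circ$, we have $K\|p\|\le KL_2\rho_*\|\xi\|\le c\psi$. This proves (2).

Let $Z(t)$ be the reachable set of $\dot z=Az+w-w^\circ$ from $\mathcal X_0$. It is convex, and its points have norm at most $K\sigma(0)$. Put $\delta=K^3L_2\sigma(0)^2/c\le\sigma(0)/10$. Let $x$ and $z$ be nonlinear and linearized trajectories with the same disturbance, and let $\xi=x-z$. While $\|x\|\le2K\sigma(0)$, we have $K\|p\|\le KL_2\|x\|^2/2\le2c\delta$. By (17), the bound $\|\xi\|_{(t)}\le\delta$ is preserved, and for $z\in Z$ it keeps $\|x\|<2K\sigma(0)$.

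Hence $Z(t)+\{\|\xi\|_{(t)}\le\delta\}$ is a convex tube and contains $\mathcal C(t)$. Taking $\xi(0)=0$ shows that each point of $Z(t)$ is within $\delta$ of $\mathcal R(t)$. So each point of $\mathcal C(t)$ is within $2\delta$ of $\mathcal R(t)$, and Theorem 1 applies. ∎

Thus, in the setting of part 2, the first-order error noted in [1, Sec. V] can be given an arbitrarily small coefficient, uniformly in time and dimension.

## VI. The Role of the Interaction Graph

Contraction is often known in a Euclidean norm. A direct conversion then gives $K$ of order $\sqrt n$, and Theorem 1 no longer yields linear size. We now determine when this loss can be avoided.

### A. Euclidean Contraction

Call (1) *$(c,\kappa)$-contracting*, with $0<c\le L$, if there is a norm with $\|\xi\|_2\le\|\xi\|_*\le\kappa\|\xi\|_2$ in which the logarithmic norm of $D_xf(x,w)$ is at most $-c$ wherever this Jacobian exists.

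**Proposition 2 (From $\ell_2$ to $\ell_\infty$).** *A $(c,\kappa)$-contracting loop satisfying Assumption 1 satisfies Assumption 3 with rate $c/2$, $\rho_*=\infty$, and*
$$K=\kappa\max_v\Big(\sum_ue^{-2a\operatorname{dist}(u,v)}\Big)^{1/2},\qquad a=\frac{c}{4\kappa L\Delta}.$$

*Proof.* By the mean value theorem for Lipschitz maps, the difference of two trajectories satisfies $\dot\xi=J(t)\xi$, with $J(t)$ in the closed convex hull of the Jacobians. Each such $J$ has logarithmic norm at most $-c$. Its entries have modulus at most $L$ and vanish off the diagonal and the edges of $G$.

Let $W_v=\operatorname{diag}(e^{-a\operatorname{dist}(u,v)})_u$. Each row and column of $W_vJW_v^{-1}-J$ has at most $\Delta$ nonzero entries, of modulus at most $(e^a-1)L\le2aL$. Its norm induced by $\|\cdot\|_*$ is therefore at most $2aL\Delta\kappa=c/2$. Thus $\|W_v\xi\|_*$ decays at rate $c/2$, and the norm $\max_v\|W_v\xi\|_*$ has the required properties. ∎

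**Example 1 (A ring with neural damping).** On a ring with $n\ge3$ nodes, consider
$$\dot x_i=-cx_i+x_{i+1}-x_{i-1}-N_i(x_i)+w_i ,$$
where $0<c<1$ and each $N_i$ is a nondecreasing $1$-Lipschitz network. For the embedding system of [1] with the minimal inclusion function, the sum of the interval widths grows at least like $e^{(1-c)t}$. However, the loop is $(c,1)$-contracting, and Proposition 2 bounds $K$ independently of $n$. Theorem 1 therefore applies to all these rings with one choice of $R$ and $k$.

### B. Lower Bounds for Polytopic Tubes

For $c\in(0,1]$, consider the network
$$\dot x=-cx+\sum_{\{i,j\}\text{ edge of }G,\ i<j}w_{ij}(x_je_i-x_ie_j),\qquad w_{ij}\in[0,1],\tag{18}$$
with $\mathcal X_0=[-\rho,\rho]^n$ and $\rho>0$. It satisfies Assumptions 1 and 2 with $L=\Lambda=\Delta+1$. It is $(c,1)$-contracting, and $\|x(t)\|_2=e^{-ct}\|x(0)\|_2$.

Let $m(G,c)$ be the least $m$ such that (18) has a bounded tube in which each $P(t)$ is an intersection of at most $m$ closed half-spaces. The half-spaces may be nonlocal and may depend arbitrarily on time. The bound on the tube may depend on $G$.

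**Lemma 2 (Energy transport).** *Let $R\ge1$ be an integer and $\tau=2\pi(\Delta+1)R$. Suppose that the masses $(x_u^2)_u$ can be rearranged into $(z_u^2)_u$ by moving finitely many parcels, each over a distance at most $R$. Then a disturbance with entries in $\{0,1\}$ steers (18) from $x$ to $e^{-c\tau}z$ in time $\tau$.*

*Proof.* Factor out $e^{-ct}$. By Vizing's theorem, the edges split into $\Delta+1$ matchings. In time $2\pi$, the pairs $(x_i,x_j)$ of one matching can be rotated independently through arbitrary angles. This divides $x_i^2+x_j^2$ arbitrarily between $i$ and $j$, with arbitrary signs.

Route each parcel along a shortest path. In each of $R$ rounds, activate the matchings in turn. Each parcel that has not yet arrived crosses the next edge of its path once in that round. At each activation, give both endpoints the signs of $z$. Every node lies on an edge, so the final state is $z$. ∎

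The lemma forces a convex tube to contain Euclidean balls. A polytope with few facets around a ball has distant points, which the dynamics then turn into a larger ball.

**Proposition 3 (Facet lower bound).** *Let $S_1,\dots,S_M$ be disjoint sets of $s$ nodes, each of diameter at most $R$ in $G$, and let $\tau$ be as in Lemma 2. Then*
$$m(G,c)\ge\frac{Ms}{2}\exp\Big(\frac{s\,e^{-2c\tau}}{512}\Big).\tag{19}$$

*Proof.* Let $P$ be a bounded tube with at most $m$ half-spaces, and put $p=Ms$. Boundedness implies $m\ge n\ge p$. The function
$$\Psi(t)=\max_{x\in P(t)}\prod_{j=1}^M\|x_{S_j}\|_2^{1/M}$$
is bounded, and $\Psi(0)>0$.

Suppose $\Psi(t)>0$, let $x$ attain it, and put $a_j=\|x_{S_j}\|_2$. By Lemma 2, $P(t+\tau)$ contains $e^{-c\tau}z$ whenever $\|z_{S_j}\|_2=a_j$ for all $j$ and $|z_u|=|x_u|$ at the remaining nodes. By convexity, the set
$$Q=\Big\{y\in\mathbb R^{S_1\cup\dots\cup S_M}\ \Big|\ e^{-c\tau}\sum_ja_jy_{S_j}\in P(t+\tau)\Big\}$$
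contains the Euclidean unit ball. It is therefore defined by at most $m$ inequalities $h\cdot y\le1$ with $\|h\|_2\le1$.

Let $\zeta$ be a standard Gaussian vector in this $p$-dimensional space, and set $\vartheta=\sqrt{2\log(2m/p)}$. For each such $h$,
$$\Pr(|h\cdot\zeta|>\vartheta)\le e^{-\vartheta^2/2}=\frac p{2m}\le\frac12 .$$
Šidák's inequality gives $\Pr(\zeta/\vartheta\in Q)\ge(1-p/(2m))^m\ge2^{-p}$. On the other hand, $\mathbb E|\zeta_u|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$, so Markov's inequality gives
$$\Pr\Big(\prod_u|\zeta_u|\le16^{-p}\Big)\le4^{-p}\big(\mathbb E|\zeta_u|^{-1/2}\big)^p<2^{-p}.$$
Hence some $y\in Q$ satisfies $\prod_u|y_u|^{1/p}\ge1/(16\vartheta)$. By the inequality of arithmetic and geometric means, $\prod_j\|y_{S_j}\|_2^{1/M}\ge\sqrt s/(16\vartheta)$. Thus
$$\Psi(t+\tau)\ge\frac{e^{-c\tau}\sqrt s}{16\vartheta}\,\Psi(t).$$
Since $\Psi$ is bounded, this factor is at most $1$, which is (19). ∎

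### C. The Growth Dichotomy

Let $\mathcal G$ be a class of connected graphs with degrees at most $\Delta$. Assume that it is *closed under taking balls*: the subgraph induced by any ball of positive radius in a member is again a member. Let $\gamma_{\mathcal G}(R)$ be the largest size of a ball of radius $R$ in the class. This function is submultiplicative, so
$$\lambda=\lim_{R\to\infty}\frac{\log\gamma_{\mathcal G}(R)}{R}=\inf_{R\ge1}\frac{\log\gamma_{\mathcal G}(R)}{R}$$
exists. Platoons and lattices have $\lambda=0$, while binary trees have $\lambda>0$.

**Theorem 2 (Linear or nearly exponential size).**

1. *Suppose $\lambda=0$. For all $L,\Lambda,c,\kappa,\varepsilon$ there are $R,k$ such that (9) holds, with $c/2$ in place of $c$ in (3), for every $(c,\kappa)$-contracting loop that satisfies Assumptions 1 and 2 on a graph in $\mathcal G$. The embedding system has $O(n)$ states. In particular, $m(G,c)=O(n)$ on $\mathcal G$ for each fixed $c$.*
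2. *Suppose $\lambda>0$. Then $\mathcal G$ contains arbitrarily large graphs such that, for every $c\in(0,1]$,*
$$m(G,c)\ge\exp\Big(\tfrac1{512}\,n^{\,1-8\pi(\Delta+1)c/\lambda}\Big).$$

*Proof.* For part 1, the constant in Proposition 2 satisfies
$$K^2\le\kappa^2\sum_{j\ge0}\gamma_{\mathcal G}(j)e^{-2aj}<\infty,$$
uniformly on $\mathcal G$. Apply Theorem 1. For (18) with $x^\circ=0$, the tube of Proposition 1 is then bounded.

For part 2, let $G\in\mathcal G$ be a ball of radius $j$ with $n=\gamma_{\mathcal G}(j)\ge e^{\lambda j}$ nodes. Apply Proposition 3 with $M=1$, $s=n$, and $R=2j$. Then $e^{-2c\tau}=e^{-8\pi(\Delta+1)cj}\ge n^{-8\pi(\Delta+1)c/\lambda}$. ∎

**Theorem 3 (Grids and expanders).**

1. *For each $d\ge1$ there is $C_d$ such that, for $0<c\le1/2$ and every $d$-dimensional cubic grid $G$ of side at least $1/c$,*
$$2^{-d-1}\exp\big(c^{-d}/C_d\big)\le\frac{m(G,c)}{n}\le\exp\big(C_d\,c^{-d}\log^{d+1}(1/c)\big).$$
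*The upper bound also holds for the number of states per node needed in Theorem 2(1) on these grids, with $C_d$ depending additionally on $L,\Lambda,\kappa,\varepsilon$.*
2. *Suppose $n\ge32$ and $|\mathcal N_1(A)|\ge(1+\alpha)|A|$ whenever $|A|\le n/2$, where $\alpha>0$. There is $c_0=c_0(\alpha,\Delta)>0$ such that, for $0<c<c_0$,*
$$m(G,c)\ge\exp\big(\lfloor n/32\rfloor^2/(2n)\big).$$

*Proof.* For part 1, pack the grid with disjoint cubes of side $\lfloor1/c\rfloor$ covering at least $n/2^d$ nodes. Each cube has $s\ge(2c)^{-d}$ nodes and diameter at most $d\lfloor1/c\rfloor$. Thus $c\tau\le2\pi(2d+1)d$, and (19) gives the lower bound.

For the upper bound, Proposition 2 gives $K\le\kappa(1+1/a)^{d/2}=O(c^{-d/2})$. Condition (8) is then met with $R=O(c^{-1}\log(1/c))$ and $\log k=O(\log(1/c))$. There are at most $(2k^2+1)^{(2R+1)^d}$ states per node.

For part 2, choose $R$ with $(1+\alpha)^R\ge16$, let $\tau$ be as in Lemma 2, and put $j=\lfloor n/32\rfloor$. Suppose that $P$ is a bounded tube with $m<e^{j^2/(2n)}$ half-spaces. Define $\Psi(t)=\max_{x\in P(t)}\min_u|x_u|$, so that $\Psi(0)>0$.

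Suppose $\Psi(t)>0$, and let $A$ be any set of $j$ nodes. Every $A'\subseteq A$ satisfies $|\mathcal N_R(A')|\ge16|A'|$. By Hall's theorem, the nodes of $A$ can be assigned disjoint sets of $16$ nodes within distance $R$. Starting from a maximizer $x$, move mass $\Psi(t)^2$ from each assigned node to its node in $A$. Lemma 2 allows arbitrary final signs. By convexity, $P(t+\tau)$ contains every vector in $\mathbb R^A$ of norm at most $a=4e^{-c\tau}\Psi(t)$.

Since $A$ is arbitrary, $P(t+\tau)$ is defined by inequalities $h\cdot x\le a$ in which the $j$ largest values of $|h_u|$ sum to at most $1$. All other entries then have modulus at most $1/j$. For a vector $\zeta$ of independent random signs, Hoeffding's inequality applied to these other entries gives
$$\Pr(h\cdot\zeta>2)\le e^{-j^2/(2n)} .$$
By the union bound, $(a/2)\zeta\in P(t+\tau)$ for some $\zeta$. Thus $\Psi(t+\tau)\ge2e^{-c\tau}\Psi(t)$, which contradicts boundedness when $c<c_0=(\log2)/\tau$. ∎

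**Remark 3.**

1. *(A ReLU realization):* The lower bounds use only binary disturbances. For $w\in\{0,1\}$ and $|x_j|\le1$,
$$wx_j=\operatorname{ReLU}(x_j+w-1)-\operatorname{ReLU}(-x_j+w-1).$$
On the invariant Euclidean unit ball, (18) with binary $w$ is therefore a network of integrators under local one-hidden-layer ReLU controllers that read $w$. The lower bounds hold for the tubes of this loop that stay in that ball.
2. *(Scope):* The lower bounds count half-spaces in the state space. They do not apply to ellipsoids, projections of higher-dimensional polytopes, unions of polytopes, or nonlinear redundant variables.

## VII. Conclusions

For sparse loops that contract in a norm uniformly equivalent to the $\ell_\infty$-norm, a fixed number of affine redundant variables per state brings interval analysis arbitrarily close to the best convex tube, for all time. Under Euclidean contraction, this remains true on graph classes of subexponential growth. On every other bounded-degree class closed under taking balls, bounded polytopic tubes can require nearly exponential size.

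The constants in our construction are too large for direct use, and Theorem 3 shows that their exponential dependence on $1/c$ cannot be avoided in the worst case. Selecting a small subset of the variables $\mathcal H_v$ for a given loop, with the same guarantee, remains open.
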